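# The price of privacy for U statistics is exponential in the degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an $\epsilon$-differentially private estimator can approach the standard deviation of a U statistic of degree $k$ on $n$ observations. For kernels with finite variance, we determine the worst-case ratio of the private error to a known bound on this standard deviation. The ratio is $(1-e^{-\epsilon})^{-k/2+o(k)}$ in mean absolute error and $((1-e^{-\epsilon})/2)^{-k/2+o(k)}$ in root mean squared error. Here $\epsilon\le1$ is fixed, $k\to\infty$ with $k=o(n)$, and the range of the parameter lies between $(11/\epsilon)^{k/2}$ and $e^{n\epsilon/80}$ standard deviations. However slowly $k$ grows, an exponential loss can occur with constant probability even for bounded, non-degenerate kernels with asymptotically normal U statistics. For bounded degree, in contrast, asymptotic normality makes privacy asymptotically free, provided that the order of the variance is known and the range is $e^{o(n)}$ standard deviations. Our upper bounds come from a single algorithm, which takes exponential time.

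**Keywords:** U statistics, private estimation, lower bounds, infinite-order kernels, down sensitivity

## 1. Introduction

A U statistic $U_n$ averages a kernel $h$ over all $k$-element subsets of an i.i.d. sample, and is the standard unbiased estimator of $\theta=\mathbb E\,h(X_1,\dots,X_k)$. Chaudhuri et al. (2024a) sought differentially private estimators of $\theta$ whose error is comparable to $\sqrt{\mathrm{Var}(U_n)}$. For sub-Gaussian kernels with variance proxy $\tau$, they obtained a private error of $\tilde O(k^{3/2}\sqrt\tau/(n\epsilon))$, and they gave a second algorithm for bounded degenerate kernels. Their Remark 12 observes that the first guarantee is useful only for $k=o(\sqrt n)$, while the non-private theory extends to $k=o(n)$.

A later version (Chaudhuri et al., 2024b) improves $k^{3/2}$ to $k$ and proves a lower bound that matches up to logarithms. Pandey et al. (2026) give private confidence regions for bounded degenerate kernels of fixed degree. These bounds are expressed through the size of the kernel, which can exceed the standard deviation of $U_n$ by a factor as large as $\binom nk^{1/2}$. Two questions about the original benchmark therefore remain:

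1. By what factor must the error of a private estimator exceed the standard deviation of $U_n$?
2. Does a central limit theorem for $U_n$ guarantee that privacy is asymptotically free?

We call the worst-case factor in the first question the *price of privacy*. For $L^r$ error with $r\in\{1,2\}$, we show that it equals
$$\left(\frac{r}{1-e^{-\epsilon}}\right)^{k/2}$$
up to a factor $\mathrm{poly}(k)\,e^{O(k^2/(n\epsilon))}$. This requires $\epsilon\le1$, $n\epsilon\ge20k$, and the range condition in the abstract. To the same precision, the standard deviation of a completely degenerate U statistic grows by this factor when only a fraction $(1-e^{-\epsilon})/r$ of the data is kept. A constant-factor loss in the privacy budget or the sample size would change the base of the exponential, so our algorithm has to avoid both.

The second question is motivated by Smith (2011), who answered it positively for statistics that converge at rate $\sqrt n$ and satisfy bias and moment conditions. We allow the kernel and the distribution to vary with $n$, as they do for sparse graphs. We assume that $\epsilon$ is fixed, that the order of the variance is known, and that the range is $e^{o(n)}$ standard deviations. The answer then depends on the degree. If $k$ is bounded, some private estimator is asymptotically equivalent to $U_n$. For every sequence $k\to\infty$ with $k=o(n)$, we construct a bounded, non-degenerate example in which every private estimator is off by $e^{\Omega(k)}$ standard deviations with probability at least $1/2$.

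Thus the benchmark of Chaudhuri et al. (2024a) cannot be met for general infinite-order U statistics, even under their tail assumptions and with unlimited computation. Section 2 gives definitions and related work. Section 3 presents the algorithm and determines the price of privacy. It also closes the logarithmic gap in the private error for sub-Gaussian kernels with known variance proxy. Section 4 treats asymptotically normal U statistics, Section 5 gives applications, and Section 6 lists what remains open.

## 2. Background and problem setup

Let $\mathbf X=(X_1,\dots,X_n)$ be i.i.d. from $\mathcal D$, and let $h:\mathcal X^k\to\mathbb R$ be a known symmetric kernel with finite variance. For $W\subseteq[n]$ with $|W|\ge k$, let $U(X_W)$ be the average of $h(X_S)$ over the $k$-element sets $S\subseteq W$. Write $U_i=U(X_{[i]})$ and $\zeta_j=\mathrm{Var}(\mathbb E[h\mid X_1,\dots,X_j])$. We put
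$$q=e^{-\epsilon},\qquad p=1-e^{-\epsilon}.$$
For $\epsilon\le1$, we have $0.63\epsilon\le p\le2/3$. The letters $c$ and $C$ denote positive constants, which are universal unless a subscript indicates otherwise.

The Hoeffding decomposition (Lee, 1990) states that
$$U(X_W)-\theta=\sum_{j=1}^k\binom kj\binom{|W|}j^{-1}\sum_{S\subseteq W,\ |S|=j}h^{(j)}(X_S).\tag{1}$$
Each $h^{(j)}$ is *completely degenerate*, meaning that it integrates to zero in each argument. The summands are orthogonal, and $\binom nj/\binom ij$ is nondecreasing in $j$. Hence
$$\mathrm{Var}(U_i)\le\binom nk\binom ik^{-1}\mathrm{Var}(U_n)\qquad\text{for }k\le i\le n.\tag{2}$$

### 2.1. Classes of U statistics

For the first question, we scale the kernel so that the known bound on the variance is one.

**Definition 1 (Price of privacy)** *For $r\in\{1,2\}$, let*
$$\Pi_r(n,k,\epsilon,R)=\sup_h\ \inf_M\ \sup_{\mathcal D:\ \mathrm{Var}(U_n)\le1,\ |\theta|\le R}\big(\mathbb E|M(\mathbf X)-\theta|^r\big)^{1/r},$$
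*where $h$ ranges over kernels of degree $k$ on arbitrary spaces, and $M$ over $\epsilon$-differentially private estimators.*

Without the privacy constraint, this quantity is at most one. For the second question, we use the following class.

**Definition 2 (Normal model)** *A normal model consists of kernels $h_n$ of degrees $k_n$, families of distributions $\mathcal P_n$, and numbers $\sigma_n>0$, such that along every sequence $\mathcal D_n\in\mathcal P_n$,*
$$\mathrm{Var}(U_n)=\Theta(\sigma_n^2),\qquad\log\Big(1+\frac{|\theta|}{\sigma_n}\Big)=o(n),\qquad\frac{U_n-\theta}{\sqrt{\mathrm{Var}(U_n)}}\Rightarrow N(0,1).$$

### 2.2. Differential privacy

A mechanism $M$ is $\epsilon$-differentially private (Dwork et al., 2006) if $\mathbb P(M(\mathbf X)\in E)\le e^\epsilon\,\mathbb P(M(\mathbf X')\in E)$ for all events $E$ and all datasets that differ in one entry. For datasets that differ in $t$ entries, the factor becomes $e^{\epsilon t}$. This is called *group privacy*.

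**Sensitivity.** Nissim et al. (2007) showed that one may add polynomially tailed noise scaled to a smooth bound on the local sensitivity. For unbounded kernels, the local sensitivity is typically infinite. Algorithms that examine only subsets of the data avoid this problem (Cummings and Durfee, 2020; Fang et al., 2022; Kohli and Laskowski, 2023; Linder et al., 2025). We combine the two approaches, and take from the last two papers the idea of comparing two stable subsets through their intersection. Steinke and Steinke (2025) use subsamples that miss all changed entries, as our analysis does. Their lower bounds concern the number of evaluations of a black-box statistic, whereas ours apply to every algorithm.

**Private mean estimation.** For $k=1$, the price $\epsilon^{-1/2}$ is the known cost of estimating a mean with finite variance (Barber and Duchi, 2014; Kamath et al., 2020). For larger $k$, one can aggregate U statistics computed on blocks of size $O(n\epsilon)$ (Nissim et al., 2007). By Eq 2, the unspecified constant in the block size is then raised to the power $k/2$.

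## 3. Main results

Algorithm 1 privatizes any real-valued statistic $f$ that is defined on all subsets of the data. A candidate value $y$ receives a small score if, after a few points are discarded, $f$ stays close to $y$ under further deletions.

---

**Algorithm 1** PrivateByDeletion$(\mathbf X,f,s,r,\eta,\epsilon)$

1. $\kappa\leftarrow(1-2\eta)\epsilon/r$
2. For $y\in\mathbb R$, define
$$\psi_{\mathbf X}(y)=\min_{A\subseteq[n]}\Big\{s\,e^{\kappa(n-|A|)}+\frac1s\max_{W\subseteq A}e^{-\kappa(|A|-|W|)}\big(f(X_W)-y\big)^2\Big\}$$
3. $b(\mathbf X)\leftarrow\min_y\psi_{\mathbf X}(y)$ and $\mu(\mathbf X)\leftarrow\min_y\{y+\psi_{\mathbf X}(y)\}$
4. Draw $Z$ with density proportional to $(1+|z|)^{-(r+1+\eta)}$
5. **return** $M(\mathbf X)=\mu(\mathbf X)+60\,b(\mathbf X)Z/\eta$

---

The error is governed by a discounted form of down sensitivity:
$$DS(y):=\max_{W\subseteq[n]}e^{-\kappa(n-|W|)/2}\,|f(X_W)-y|.$$

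**Proposition 3** *Let $0<\epsilon\le1$, $r\in\{1,2\}$, $0<\eta\le1/8$, and $s>0$. Algorithm 1 is $\epsilon$-differentially private. For every dataset and every $y\in\mathbb R$,*
$$|M(\mathbf X)-y|\le\Big(1+\frac{60|Z|}\eta\Big)\Big(s+\frac{DS(y)^2}s\Big),\tag{3}$$
*and $\mathbb E|Z|^r\le3/\eta$.*

The proof is in Appendix A.1. We now apply the proposition to two choices of $f$.

### 3.1. Kernels with finite variance

**Theorem 4** *Let $r\in\{1,2\}$, $0<\epsilon\le1$, $n\epsilon\ge20k$, and $(11/\epsilon)^{k/2}\le R\le e^{n\epsilon/80}$. Then*
$$c\,k^{-1/4}\Big(\frac r{1-e^{-\epsilon}}\Big)^{k/2}\ \le\ \Pi_r(n,k,\epsilon,R)\ \le\ C\,k^2e^{10k^2/(n\epsilon)}\Big(\frac r{1-e^{-\epsilon}}\Big)^{k/2}.$$

**Proof** We prove the two bounds separately.

**Upper bound.** Take $\eta=1/(8k)$, and put $\bar q=e^{-r\kappa}$ and $\rho=(1-\bar q)/r$. By concavity, $1-\bar q\ge(1-2\eta)p$. Hence
$$\rho\ge\epsilon/5,\qquad k\le n\rho/4,\qquad\rho^{-k}\le\tfrac43(r/p)^k.\tag{4}$$
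Let $\bar U(V)=U(X_V)$ if $|V|\ge n\rho/2$, and $\bar U(V)=0$ otherwise. Let $f(X_W)$ be the lower median of $\bar U(V)$, where $V$ contains each element of $W$ independently with probability $\rho$. Medians of this kind appear in robust estimation (Joly and Lugosi, 2016; Minsker, 2023).

Form disjoint random sets $V_1,\dots,V_r$ as follows. Each index independently joins $V_j$ with probability $\rho$ for each $j$, and joins none with probability $\bar q$. Fix the data and a set $W$. The event that all $V_j$ lie in $W$ has probability $\bar q^{\,n-|W|}$. Condition on it, and note that the assignment of the indices in $W$ is unaffected. The function
$$g(V)=\mathbb 1\{|\bar U(V)-\theta|\ge|f(X_W)-\theta|\}$$
then has mean at least $1/2$, by the definition of a median.

If $r=2$, the indicators of $i\in V_1$ and $i\in V_2$ have correlation $-\rho/(1-\rho)\ge-1/2$. We expand $g$ in the orthonormal $\rho$-biased Fourier basis, as in spectral bounds for intersecting families (Friedgut, 2008):
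$$\mathbb E\,g(V_1)g(V_2)=\sum_{S\subseteq W}\hat g(S)^2\Big(\frac{-\rho}{1-\rho}\Big)^{|S|}\ge(\mathbb Eg)^2-\frac12\mathrm{Var}(g)\ge\frac18.$$
So for either value of $r$, all $g(V_j)$ equal one with conditional probability at least $1/8$. Removing the conditioning and maximizing over $W$ gives
$$DS(\theta)^{2r}=\max_W\bar q^{\,n-|W|}\big(f(X_W)-\theta\big)^{2r}\le8\,\mathbb E\Big[\prod_{j=1}^r(\bar U(V_j)-\theta)^2\ \Big|\ \mathbf X\Big].\tag{5}$$

We now average over the data. For $i\ge n\rho/2$, Eq 4 gives
$$\binom{i+k}k\Big/\binom ik\le e^{k^2/(i-k+1)}\le e^{20k^2/(n\epsilon)}.$$
By Eq 2, every fixed set $V$ therefore satisfies $\mathbb E(\bar U(V)-\theta)^2\le w(|V|)$, where
$$w(i)=e^{20k^2/(n\epsilon)}\binom nk\binom{i+k}k^{-1}+R^2\,\mathbb 1\{i<n\rho/2\}.$$
Given the disjoint sets $V_j$, the factors in Eq 5 are independent. Also, $w$ is nonincreasing, and the conditional law of $|V_2|$ is stochastically decreasing in $|V_1|$. Thus $w(|V_1|)$ and $w(|V_2|)$ are nonpositively correlated, and
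$$\mathbb E\,DS(\theta)^{2r}\le8\,(\mathbb E\,w(N))^r,\qquad N\sim\mathrm{Bin}(n,\rho).$$

The identity $\binom ni/\binom{i+k}k=\binom{n+k}{i+k}/\binom{n+k}k$ shows that $\mathbb E\binom{N+k}k^{-1}\le\rho^{-k}\binom{n+k}k^{-1}$. A Chernoff bound gives $\mathbb P(N<n\rho/2)\le e^{-n\rho/8}\le R^{-2}$. Therefore
$$\mathbb E\,w(N)\le s^2:=3e^{20k^2/(n\epsilon)}(r/p)^k.$$
Run Algorithm 1 with this $s$. Since $Z$ is independent of the data, Eq 3 bounds the $L^r$ error by $(1+180/\eta^2)\cdot9s\le Ck^2s$.

**Lower bound.** Now let $\rho=rk/(np)\le1/5$. On $\mathcal X=\{0,1\}$, define
$$h(x_1,\dots,x_k)=\Delta\prod_{i=1}^k\Big(1-\frac{x_i}\rho\Big),\qquad\Delta^2=\binom nk\Big(\frac\rho{1-\rho}\Big)^k.$$
Under the point mass at zero, $\theta=\Delta$ and $\mathrm{Var}(U_n)=0$. Under $\mathrm{Bernoulli}(\rho)$, the kernel is completely degenerate, $\theta=0$, and $\mathrm{Var}(U_n)=1$. Since $\Delta^2\le(1.25\,er/p)^k\le(11/\epsilon)^k$, both distributions are admissible.

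Let $\omega=(1-\rho p)^{n/2}$. We claim that under one of the two distributions, any private $M$ errs by at least $\Delta/2$ with probability at least $\omega/11$. We may assume that $\mathbb P(M(\mathbf 0)\le\Delta/2)\le\omega/2$. Put $j=\lfloor\epsilon^{-1}\log(1/\omega)\rfloor$. By group privacy, $M>\Delta/2$ with probability at least $1/2$ on every dataset with $j$ ones. On a dataset with $N\ge j$ ones, this probability is then at least $q^{N-j}/2$.

Under $\mathrm{Bernoulli}(\rho)$, the number $N$ of ones satisfies $\mathbb E\,q^N=\omega^2$. Exponential tilting gives
$$\mathbb P(M>\Delta/2)\ge\tfrac12q^{-j}\omega^2\,\mathbb P\big(\mathrm{Bin}(n,\tilde\rho)\ge j\big),\qquad\tilde\rho=\frac{\rho q}{1-\rho p}.$$
Since $\epsilon\le1$,
$$j\le\frac{n\rho p}{2\epsilon(1-\rho p)}=n\tilde\rho\,\frac{e^\epsilon-1}{2\epsilon}\le n\tilde\rho.$$
A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Together with $q^{-j}\ge1/(e\omega)$, this proves the claim. Hence $\Pi_r^2\ge c\,\Delta^2\omega^{2/r}$.

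Finally, let $x=\rho p=rk/n\le1/10$. For $0\le y\le1/10$, we have $\log(1-y)\ge-y-0.6y^2\ge-1.2y$. Using this and $\rho\ge1.5x$,
$$\binom nk\ge\frac{n^k}{k!}e^{-0.6kx},\qquad\omega^{2/r}=(1-x)^{k/x}\ge e^{-k-0.6kx},\qquad(1-\rho)^{-k}\ge e^{1.5kx}.$$
Multiplying these bounds yields
$$\Delta^2\omega^{2/r}\ge\Big(\frac rp\Big)^k\frac{k^ke^{-k}}{k!}\ge\frac{(r/p)^k}{e\sqrt k}.\qquad\blacksquare$$

**Remark 5** *Under the conditions of Theorem 4, the price is $\Theta(\epsilon^{-k/2})$ for fixed $k$, with no logarithmic dependence on $n$ or $R$. For fixed $\epsilon$ and $k\to\infty$ with $k=o(n)$, it is $(r/p)^{k/2+o(k)}$. Passing from absolute error to root mean squared error thus costs a further factor $2^{k/2+o(k)}$.*

### 3.2. Sub-Gaussian kernels

Our second choice of $f$ is the U statistic itself.

**Definition 6 (Direct estimator)** *Let $\tilde\theta_s$ be the output of Algorithm 1 with $r=1$ and $\eta=1/8$, where $f(X_W)=U(X_W)$ if $|W|\ge n/2$ and $f(X_W)=0$ otherwise.*

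**Corollary 7** *Suppose that $h(X_1,\dots,X_k)-\theta$ is sub-Gaussian with known variance proxy $\tau$, and that $|\theta|\le R$. Let $\epsilon\le1$ and $n\epsilon\ge20(k+\log(1+R/\sqrt\tau))$. For a value of $s$ that depends only on $(n,k,\epsilon,\tau)$,*
$$\mathbb E|\tilde\theta_s-U_n|\le C\,\frac k{n\epsilon}\sqrt{\tau\log\frac{n\epsilon}k}.$$

The proof is in Appendix A.2.

**Remark 8** *Theorem 1 of Chaudhuri et al. (2024b) gives a worst-case lower bound of order $\frac k{n\epsilon}\sqrt{\log(n\epsilon/k)}$ on the mean absolute error, for $\tau=1$, $k<n/2$, and $\epsilon=\Omega(k/n)$. The private error above matches it up to a constant. In addition, the degree and the logarithm of the range enter our sample size condition as a sum. In Lemma 11 of Chaudhuri et al. (2024a), they enter as a product.*

## 4. Private estimation for asymptotically normal U statistics

The lower bound in Theorem 4 uses a degenerate kernel and a rare event. We show that an exponential loss requires neither, and then that asymptotic normality rules out any first-order loss when the degree is bounded.

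### 4.1. Growing degree

**Theorem 9** *Fix any $\epsilon>0$, and let $k=k_n\to\infty$ with $k=o(n)$. There is a normal model with these degrees such that, for all large $n$:*

*(i) uniformly over $\mathcal P_n$, we have $\|h_n\|_\infty^2\le4\zeta_k$ and $\mathrm{Var}(U_n)=(1+o(1))\,k^2\zeta_1/n=(1+o(1))\,\sigma_n^2$;*

*(ii) every $\epsilon$-differentially private $M$ satisfies*
$$\sup_{\mathcal D\in\mathcal P_n}\mathbb P\Big(|M(\mathbf X)-\theta|>(1-e^{-2\epsilon})^{-k/7}\sigma_n\Big)\ge\frac12.$$

In the construction, $\theta$ is a sum of many numbers, each recorded by a random subset of the observations. Polynomials like those used for support size estimation (Wu and Yang, 2019) recover the sum with very small variance. However, one of the numbers is usually recorded by too few observations to be released accurately.

**Proof** Let
$$d=\lfloor k/3\rfloor,\qquad t=\Big\lfloor\frac d{e^{2\epsilon}-1}\Big\rfloor,\qquad u=d+t,\qquad\rho=\frac un\to0.$$
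Put $\pi=\mathbb P(\mathrm{Bin}(n,\rho)=t)$ and $L=\lceil1/\pi\rceil$.

**Construction.** For $a\in[0,1]^L$, an observation from $\mathcal D_a$ has the form
$$x=(x^1,\dots,x^L,\xi)=(a_1B^1,\dots,a_LB^L,\xi).$$
Here the $B^j$ are $\mathrm{Bernoulli}(\rho)$, $\xi$ is a uniform sign, and all are independent. Let $\mathcal P_n=\{\mathcal D_a:a\in[0,1]^L\}$, and define
$$g(x_1,\dots,x_d)=\sum_{j=1}^L\Big(\max_{i\le d}x_i^j\Big)\Big[1-\prod_{i=1}^d\Big(1-\frac{\mathbb 1\{x_i^j>0\}}\rho\Big)\Big].$$
The bracket vanishes when all the $x_i^j$ are zero. So under $\mathcal D_a$, the $j$th summand equals $a_j[1-\prod_i(1-B_i^j/\rho)]$. Thus $g$ has mean $\theta=\sum_ja_j$, and $g-\theta$ is completely degenerate. Its U statistic has variance at most
$$\gamma^2:=Lv,\qquad\text{where }v=\Big(\frac{1-\rho}\rho\Big)^d\binom nd^{-1}.$$

The mode of $\mathrm{Bin}(n,\rho)$ is $u$, and by Chebyshev's inequality it has mass at least $1/(7\sqrt u)$. Since $\binom nt\binom nd\ge\binom ut\binom nu$,
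$$\frac\pi v=\binom nt\binom nd\rho^u(1-\rho)^{n-u}\ge\frac1{7\sqrt u}\binom ut,\qquad\text{so}\qquad\gamma^2\le14\sqrt u\,\binom ut^{-1}.\tag{6}$$
As $t/u\to q^2$, Stirling's formula gives
$$\gamma\le q^t(1-q^2)^{d/2}e^{o(d)}.\tag{7}$$
In particular, for large $n$ we have $\gamma\le1$ and
$$L/\gamma=\gamma/v\le(2eu/d)^d\le C_\epsilon^d.\tag{8}$$

Set $\sigma_n=k\gamma$ and $H=2L\rho^{-d}+\sigma_n\sqrt n$. The kernel is
$$h_n(x_1,\dots,x_k)=\binom kd^{-1}\sum_{S\subseteq[k],\ |S|=d}g(x_S)+\frac{\sigma_n\sqrt n}k\sum_{i=1}^k\xi_i+H\prod_{i=1}^k\xi_i.$$

**Regularity.** After centering, the three terms are the Hoeffding components of orders $d$, $1$, and $k$. Hence $\zeta_k\ge H^2$ and $k^2\zeta_1/n=\sigma_n^2$. Since $\|g\|_\infty\le2L\rho^{-d}$, we also have $\|h_n\|_\infty\le2H$. Moreover,
$$U_n-\theta=\frac{\sigma_n}{\sqrt n}\sum_{i=1}^n\xi_i+E_n,\qquad\mathbb E\,E_n^2\le\gamma^2+H^2\Big/\binom nk.$$
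By Eq 8 and $k/4\le d\le k/3$,
$$H^2/\sigma_n^2\le8(4C_\epsilon n/k)^{2k/3}+2n.$$
Both terms are $o\big(\binom nk\big)$. For the first, this follows from $\binom nk\ge(n/k)^k$ and $n/k\to\infty$. So $\mathbb E\,E_n^2=o(\sigma_n^2)$ uniformly in $a$, which gives (i) and asymptotic normality. Finally, Eq 8 gives $|\theta|/\sigma_n\le C_\epsilon^d=e^{o(n)}$, so the model is normal.

**Error.** We use a packing argument (Hardt and Talwar, 2010). Draw $a$ uniformly from $[0,1]^L$. With probability $1-(1-\pi)^L\ge1-1/e$, some $j$ has $\sum_{i=1}^nB_i^j=t$. Condition on all the Bernoulli variables and signs, take the first such $j$, and condition also on $a_l$ for $l\ne j$.

The dataset $\mathbf X(a_j)$ then differs from $\mathbf X(0)$ in at most $t$ entries. Let $w=q^t/10$. By group privacy and Fubini's theorem,
$$\int_0^1\mathbb P\big(|M(\mathbf X(a_j))-\theta|\le w\big)\,da_j\le q^{-t}\int_0^1\mathbb P\Big(\Big|M(\mathbf X(0))-\sum_la_l\Big|\le w\Big)\,da_j\le\frac{2w}{q^t}=\frac15.$$
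Thus for some $a$, the error exceeds $w$ with probability at least $\frac45(1-1/e)>\frac12$. By Eq 7, $w/\sigma_n\ge(1-q^2)^{-k/6}e^{-o(k)}$, which proves (ii). ∎

**Remark 10** *By (i), the kernel is sub-Gaussian$(K\zeta_k)$ with $K=4$, as assumed by Chaudhuri et al. (2024a), and its Hájek projection dominates. The ratio $\zeta_k/\zeta_1$ is large in this example, and it has to be. Since $\mathrm{Var}(U_n)\ge k^2\zeta_1/n$, the private error in Corollary 7 is negligible at fixed $\epsilon$ whenever $\tau\log(n/k)=o(n\zeta_1)$.*

**Remark 11** *An unbounded loss remains under $(\epsilon,\delta)$-differential privacy with $\delta\le1/10$. Repeat the proof with $t=1$, $\sigma_n=\gamma\log k$, and $w=q/20$. The last integral is at most $2w/q+\delta\le1/5$, and Eq 6 gives $w/\sigma_n\ge c_\epsilon k^{1/4}/\log k$.*

### 4.2. Bounded degree

For sums, Feller's converse to the central limit theorem shows that no single term matters. We need a version for U statistics, which is proved in Appendix A.3.

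**Lemma 12** *Fix $k$, and let the kernel and the distribution depend on $n$. Write $\sigma^2=\mathrm{Var}(U_n)>0$ and*
$$\Delta_t=\max_{|T|=t}\big|U_n-U(X_{[n]\setminus T})\big|/\sigma.$$

*(i) For $n\ge6k$, there is a random variable $\Gamma$ with $\mathbb E\,\Gamma^2\le2^k$ such that $\Delta_t\le C_k(1+t)^k\,\Gamma$ for all $t\le n/2$.*

*(ii) If $(U_n-\theta)/\sigma\Rightarrow N(0,1)$, then $\mathbb E\,\Delta_t\to0$ for every fixed $t$.*

**Theorem 13** *Fix $\epsilon>0$. In every normal model with bounded degrees, there are $\epsilon$-differentially private estimators $M_n$ such that $M_n-U_n=o_P(\sigma_n)$, uniformly over $\mathcal P_n$.*

**Proof** We may assume that $\epsilon\le1$ and, by splitting into subsequences, that $k$ is constant. For the direct estimator and any fixed $t_0$, Lemma 12(i) gives
$$\frac{DS(U_n)}\sigma\le\max_{t\le t_0}\Delta_t+C_k\Gamma\sup_{t>t_0}(1+t)^ke^{-\kappa t/2}+e^{-\kappa n/4}\frac{|U_n|}\sigma.$$
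Along any sequence $\mathcal D_n\in\mathcal P_n$, the first term tends to zero in mean by Lemma 12(ii). The third does so by Definition 2. The mean of the second is arbitrarily small for large $t_0$. Since the sequence was arbitrary,
$$s_n:=\sigma_n/n+\sup_{\mathcal D\in\mathcal P_n}\mathbb E\,DS(U_n)=o(\sigma_n).$$
Take $M_n=\tilde\theta_{s_n}$. Eq 3 with $y=U_n$ and Markov's inequality give $M_n-U_n=O_P(s_n)$ uniformly. ∎

## 5. Applications

Theorem 13 turns existing limit theorems into privacy guarantees without a separate sensitivity analysis.

### 5.1. Sparse graph statistics

Draw $n$ points from a fixed bounded density in the plane, and join two points when their distance is at most $r_n$. Suppose that $nr_n^2\to0$ and $n^3r_n^4\to\infty$. The triangle count is then asymptotically normal, with variance of order $n^3r_n^4$ (Penrose, 2003, Chapter 3). Any finite family of such densities therefore gives a normal model for the triangle density, with $\sigma_n=r_n^2n^{-3/2}$.

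The private error of Theorem 13 is $o_P(\sigma_n)$. The bound in Section 5.1 of Chaudhuri et al. (2024a) contains a term $n^{-2}$, which dominates $\sigma_n$ throughout this regime. Methods designed for subgraph counts are also available here (Kasiviswanathan et al., 2013), but Theorem 13 applies equally to signed and unbounded kernels.

### 5.2. Goodness-of-fit testing

Consider a test based on a U statistic of bounded degree. Suppose that under a simple null hypothesis, it has mean zero and $U_n/\sqrt{\mathrm{Var}(U_n)}\Rightarrow N(0,1)$. The null distributions form a normal model. The relation $M_n-U_n=o_P(\sigma_n)$ then holds under the null, and hence under every contiguous sequence of alternatives. At fixed $\epsilon$, the private test has the same asymptotic level and the same asymptotic power against these alternatives.

## 6. Discussion

We have determined the exponential rate at which the price of pure differential privacy grows with the degree, for absolute and squared error and $\epsilon\le1$. In normal models, privacy is asymptotically free at bounded degree, and can be exponentially costly along any sequence $k\to\infty$ with $k=o(n)$.

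Several questions remain. Theorem 4 leaves a gap that is polynomial in $k$ when $n\epsilon\ge k^2$. For error guarantees that hold with constant probability, our results show that the worst-case loss is exponential, but they do not identify the base. Under approximate privacy, we have only a lower bound. Finally, Algorithm 1 needs a scale $s$ chosen from the model and examines all subsets of the data. We do not know whether its guarantees can be attained in polynomial time.

## Appendix A.1. Proof of Proposition 3

The function $\psi_{\mathbf X}$ is continuous, is at least $s$, and grows quadratically. So both minima in Step 3 are attained. We first show that for adjacent $\mathbf X,\mathbf X'$ and all $y,y'$,
$$\psi_{\mathbf X'}(y)\le e^\kappa\psi_{\mathbf X}(y),\tag{A.1}$$
$$|y-y'|\le\tfrac12\big(\psi_{\mathbf X}(y)+\psi_{\mathbf X}(y')\big).\tag{A.2}$$

For Eq A.1, take a set $A$ that attains $\psi_{\mathbf X}(y)$, and remove from it the index at which the datasets differ. Each of the two terms in the objective grows by a factor of at most $e^\kappa$. The resulting value is the same for both datasets.

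For Eq A.2, let $A$ and $A'$ attain $\psi_{\mathbf X}(y)$ and $\psi_{\mathbf X}(y')$. Put $d=n-|A|$ and $d'=n-|A'|$, and write the corresponding inner maxima as $m^2$ and $m'^2$ with $m,m'\ge0$. The set $W=A\cap A'$ satisfies $|A|-|W|\le d'$ and $|A'|-|W|\le d$. Comparing both $y$ and $y'$ with $f(X_W)$ gives
$$|y-y'|\le e^{\kappa d'/2}m+e^{\kappa d/2}m'\le\frac12\Big(se^{\kappa d'}+\frac{m^2}s\Big)+\frac12\Big(se^{\kappa d}+\frac{m'^2}s\Big),$$
which is Eq A.2.

**Privacy.** Write $\psi=\psi_{\mathbf X}$ and $b=b(\mathbf X)$. Let $y_0$ attain $b$, and let $y_*$ attain $\mu(\mathbf X)$. By Eq A.2,
$$\psi(y_*)\le b+y_0-y_*\le b+\tfrac12\big(b+\psi(y_*)\big),$$
so $\psi(y_*)\le3b$. Eq A.1 now gives $\mu(\mathbf X')\le\mu(\mathbf X)+3(e^\kappa-1)b$ and $|\log b(\mathbf X')-\log b|\le\kappa$. Exchanging the datasets and using $\kappa\le\epsilon\le1$, we obtain
$$|\mu(\mathbf X)-\mu(\mathbf X')|\le3e^\kappa(e^\kappa-1)b\le15\epsilon b.$$

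Let $\beta=60b/\eta$. Up to an additive constant, the log density of the output at $z$ is
$$(r+\eta)\log\beta-(r+1+\eta)\log(\beta+|z-\mu|).$$
It is $4/\beta$-Lipschitz in $\mu$, and its derivative in $\log\beta$ lies in $[-1,r+\eta]$. Changing first $\mu$ and then $\beta$ alters it by at most
$$\eta\epsilon+(r+\eta)\kappa\le\eta\epsilon+(1+\eta)(1-2\eta)\epsilon\le\epsilon.$$

**Utility.** For every $y$, we have $b\le\psi(y)$ and $\mu\le y+\psi(y)$. Eq A.2 gives $\mu=y_*+\psi(y_*)\ge y-\psi(y)/2$. Choosing $A=[n]$ gives $\psi(y)\le s+DS(y)^2/s$, and Eq 3 follows. Finally, $\mathbb E(1+|Z|)^r=(r+\eta)/\eta\le3/\eta$. ∎

## Appendix A.2. Proof of Corollary 7

Here $\kappa=3\epsilon/4$. Put $\lambda=\kappa n/k\ge15$ and
$$\Xi=\binom nk^{-1}\sum_{|S|=k}\exp\Big(\frac{(h(X_S)-\theta)^2}{4\tau}\Big).$$
Then $\Xi\ge1$, and sub-Gaussianity gives $\mathbb E\,\Xi\le\sqrt2$. By Jensen's inequality, the average $\bar h$ of the kernel over any fraction $\pi$ of the tuples satisfies $(\bar h-\theta)^2\le4\tau\log(\Xi/\pi)$.

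Let $|W|=n-t$ with $1\le t\le n/2$, and put $x=kt/n$. Let $\pi$ be the fraction of tuples not contained in $W$, and let $\bar h$ be the average over them. Then
$$\pi\le x,\qquad1-\pi\ge(1-2k/n)^t\ge e^{-4x},\qquad U_n-U(X_W)=\pi\big(\bar h-U(X_W)\big).$$
Apply the Jensen bound to both averages. Since $\pi^2\log(1/\pi)\le x^2\log\lambda+\lambda^{-2}$, we get
$$\big(U_n-U(X_W)\big)^2\le8\tau\big(2x^2\log\Xi+x^2\log\lambda+\lambda^{-2}+4x^3\big).$$
After multiplication by $e^{-\kappa t}=e^{-\lambda x}$, this is at most $C\tau\lambda^{-2}(\log\Xi+\log\lambda)$, uniformly in $W$.

Sets with $|W|<n/2$ contribute at most $e^{-\kappa n/2}U_n^2$ to $DS(U_n)^2$. By the condition on $n$, the mean of this term is at most
$$e^{-3n\epsilon/8}(R^2+\tau)\le\tau e^{-n\epsilon/4}\le C\tau\lambda^{-2}.$$
Hence $\mathbb E\,DS(U_n)^2\le Cs^2$ for $s=\sqrt{\tau\log\lambda}/\lambda$. Eq 3 with $y=U_n$ completes the proof. ∎

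## Appendix A.3. Proof of Lemma 12

By Eq 1, we can write $F:=(U_n-\theta)/\sigma=\sum_{1\le|S|\le k}F_S$. The terms are orthogonal, and $\mathbb E[F\mid X_V]=\sum_{S\subseteq V}F_S$. For $I\subseteq[n]$ and $1\le\ell\le k$, define
$$\Gamma_{I,\ell}=\sum_{S\supseteq I,\ |S|=\ell}F_S,\qquad\Gamma=\max_{I,\ell}|\Gamma_{I,\ell}|.$$
Then $\mathbb E\,\Gamma^2\le\sum_S2^{|S|}\,\mathbb EF_S^2\le2^k$.

Let $|T|=t$ and $J\subseteq T$. By inclusion-exclusion,
$$\sum_{S\cap T=J,\ |S|=\ell}F_S=\sum_{J\subseteq I\subseteq T}(-1)^{|I\setminus J|}\,\Gamma_{I,\ell}.$$
Only sets with $|I|\le k$ contribute. So for any weights $w(S)$ that depend only on $S\cap T$ and $|S|$,
$$\Big|\sum_Sw(S)F_S\Big|\le k2^k(1+t)^k\,\|w\|_\infty\,\Gamma.\tag{A.3}$$

**Part (i).** By Eq 1, $(U_n-U(X_{[n]\setminus T}))/\sigma=\sum_Sw_0(S)F_S$, where
$$w_0(S)=1-\mathbb 1\{S\cap T=\emptyset\}\binom n{|S|}\Big/\binom{n-t}{|S|}.$$
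For $t\le n/2$ and $n\ge6k$, we have $\|w_0\|_\infty\le3^k$. Now apply Eq A.3.

**Part (ii).** Fix $t\ge1$, $\delta\in(0,1/2)$, and a large integer $m$. Partition $[n]$ into blocks $A_1,\dots,A_m$ of size $\lfloor\delta n/m\rfloor$ and a remainder $B$. Let
$$G_j=\mathbb E[F\mid X_{B\cup A_j}]-\mathbb E[F\mid X_B].$$
By symmetry, the $G_j$ are i.i.d. given $X_B$. Also, $\mathbb E\,G_1^2\le1$.

*Step 1: a single block rarely matters.* Let $\nu(S)$ be the number of blocks $A_j$ that meet $S$, and put $Q(z)=\sum_Sz^{\nu(S)}F_S$. For $z\in[0,1]$, this is the average of $\mathbb E[F\mid X_V]$ over a random set $V$ that contains $B$ and contains each block independently with probability $z$.

The polynomial $Q$ has degree at most $k$, and $Q'(0)=\sum_jG_j$. We extract this coefficient by interpolation, a standard device for polynomial chaos (de la Peña and Giné, 1999). Write $Q'(0)=\sum_{i=0}^kc_iQ(i/k)$, with coefficients that depend only on $k$, and let $c_*=\sum_i|c_i|$. For every even convex $\phi$, Jensen's inequality gives
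$$\mathbb E\,\phi\Big(\sum_jG_j/c_*\Big)\le\mathbb E\,\phi(F).$$

Take $\phi(y)=(|y|-x)_+$ with $x=m\delta/c_*-1$, which is positive for large $m$. Conditional independence and Jensen's inequality yield
$$\mathbb P(G_1>\delta)^m\le\mathbb P(G_1>\delta,\dots,G_m>\delta)\le\mathbb E\,\phi(F).$$
The same bound holds for $\mathbb P(G_1<-\delta)^m$. Since $F\Rightarrow N(0,1)$ and $\mathbb EF^2=1$, uniform integrability gives $\lim_n\mathbb E\,\phi(F)\le e^{-x^2/2}$. By the Cauchy-Schwarz inequality,
$$\limsup_n\mathbb E(|G_1|-\delta)_+\le\beta_m:=\sqrt2\,e^{-x^2/(4m)}.\tag{A.4}$$
For fixed $\delta$, the quantity $\beta_m$ decays exponentially in $m$.

*Step 2: from blocks to arbitrary sets.* Now choose the partition uniformly at random, independently of the data. The law of $G_1$ is unchanged. For $|T|=t$, let $\bar G_T=\mathbb E[G_1\mid\mathbf X,\,T\subseteq A_1]$. The probability $\pi_n=\mathbb P(T\subseteq A_1)$ does not depend on $T$, and it tends to $(\delta/m)^t$. Moreover,
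$$\max_T|\bar G_T|\le\delta+\pi_n^{-1}\,\mathbb E\big[(|G_1|-\delta)_+\mid\mathbf X\big].\tag{A.5}$$

*Step 3: comparison with deletion.* We have $\bar G_T=\sum_Sw_1(S)F_S$, where
$$w_1(S)=\mathbb P(S\subseteq B\cup A_1,\ S\not\subseteq B\mid T\subseteq A_1).$$
This weight depends only on $|S\cap T|$ and $|S|$. Given $T\subseteq A_1$, each index outside $T$ lies outside $B$ with probability at most $\delta$. Hence $w_1(S)$ is within $k\delta$ of $\mathbb 1\{S\cap T\ne\emptyset\}$. For fixed $t$, the weight $w_0(S)$ is uniformly within $o(1)$ of the same indicator.

Apply Eq A.3 to $w_0-w_1$, and combine it with Eqs A.4 and A.5:
$$\limsup_n\mathbb E\,\Delta_t\le\delta+(m/\delta)^t\beta_m+C_{k,t}\,\delta.$$
Letting first $m\to\infty$ and then $\delta\to0$ proves (ii). ∎
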